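# Singular Orbits and the Minimax Regret of Matérn Gaussian-Process Bandits on Quotients by Compact Isometry Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the minimax regret when the reward lies in a ball of the Matérn-$\nu$ RKHS ($\nu>0$) of a closed connected Riemannian $d$-manifold and is invariant under a compact, non-transitive group $G$ of isometries. The noise is Gaussian and the horizon $T$ is large. If $G$ is known, the order is
$$T^{(1+\alpha)/2}(\log T)^{\ell(1-\alpha)/2},\qquad \alpha=\max\frac{m}{2\nu+q+m}.$$
The maximum runs over the strata of the action, where $q$ is the orbit dimension and $m$ is the dimension of the stratum in the quotient. The integer $\ell$ counts the steps in a longest chain of maximising strata. A singular stratum of measure zero can attain the maximum, so the dimension of the quotient does not determine the rate. We also find the exact order of the information gain.

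If the manifold is homogeneous and $G$ is known only up to conjugacy, the smallest orbit determines the rate. Knowing $G$ then gives a polynomial improvement when the orbits have unequal dimensions, and at most a constant factor otherwise. Finally, an algorithm that is rate-optimal on the whole RKHS ball gains only a bounded factor from the symmetry. For finite $G$ it loses a factor of order $|G|^{1/2}$ against the best invariant algorithm.

## I. Introduction

In a Gaussian-process (GP) bandit, a learner maximises an unknown function of bounded RKHS norm from noisy evaluations [2]. For the Matérn-$\nu$ kernel in dimension $d$, the regret exponent is $(\nu+d)/(2\nu+d)$ [3], [6]. This is close to one in high dimension. A standard remedy is to use a symmetry group $G$ of the reward and to work on the quotient of the arm space.

Dorn, Chen and Xie [1] study such quotients for finite groups acting freely on a compact manifold. They ask whether an algorithm that ignores the symmetry must lose against one that uses it. They give an upper bound of $|G|^{1/2}$ on this *gauge separation* for GP-UCB. They leave open the lower bound and the case of positive-dimensional groups, as their problems (O3) and (O4).

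*Engineering motivation: beamforming over a low-rank channel.* A unit-power beamformer for $n$ antennas is a point of $\mathbb S^{2n-1}\subset\mathbb C^n$. For a rank-two channel, the reward is unchanged by a global phase and by unitary maps of the channel's null space. This group has positive dimension, and its orbits have different dimensions. A learner that has not estimated the channel knows the group only up to conjugacy.

This example raises three questions.

1. What is the minimax regret under a general compact symmetry group?
2. How much of the gain requires knowing the group?
3. How much of the gain is available to an algorithm that must also work when the symmetry fails?

### Contributions

All results concern the Matérn kernel on a closed connected manifold, Gaussian noise and sufficiently large $T$.

**(C1) Exact order for a known group (Theorem 1).** For every compact non-transitive isometry group, we find the minimax regret and the information gain up to constants depending on the group. An invariant bump around a small orbit occupies little volume, so for a given height and norm it can be unusually narrow. The learner must search for such bumps at a finer resolution, and this search can dominate the regret. The dominant stratum can change with $\nu$, and logarithmic factors appear exactly when nested maximising strata tie.

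**(C2) Exact order for a hidden group (Theorem 2, Corollary 3).** On a homogeneous manifold, the minimax regret over the conjugates of a non-transitive group is set by the smallest volume of a tube around an orbit. The optimal algorithm uses only this number and never estimates the group. It matches the known-group rate if and only if all orbits have the same dimension.

**(C3) Gauge separation (Theorem 4, Corollary 5).** For non-transitive groups, we find the trade-off between regret on invariant rewards and regret on all rewards. For finite groups, every algorithm that is rate-optimal on the whole RKHS ball loses a factor of order $|G|^{1/2}$.

**(C4) Arbitrary partial knowledge (Theorem 6).** For any family of candidate groups, a fractional covering number determines the minimax regret up to a factor $O(\sqrt{\log T})$ and an additive $O(\sqrt T)$.

### Comparison with existing bounds

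Brown, Cioba and Bogunovic [8] treat known finite groups. Their upper and lower bounds for simple regret have different powers of $|G|$. Known finite groups are also studied for Lipschitz bandits [9], and hidden permutation groups for linear bandits [10].

Ma and Scarlett [6] show that $\sqrt{T\gamma_T}$ is a lower bound up to logarithms for general kernels. They also obtain the Matérn rate on a cube up to constants for $\nu<2$. Their results do not evaluate $\gamma_T$ for invariant kernels. They also do not cover a hidden group, whose reward class is a union of RKHS balls. The order of $\gamma_T$ on a cube is due to Janz, Akhavan and Tsybakov [7].

For $L^2$ regression under a Lie group, the rate depends on the dimension of the quotient [11], and one can adapt to an unknown symmetry [12]. Our results show that both conclusions can fail for cumulative regret.

Several ideas in the proofs come from earlier work.

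- The bump method is that of [3], and the trade-off argument follows [21], [22].
- Running an optimistic rule over base learners appears in [16], [17]. Our algorithm also uses biased indices [18], barycentric spanners [19], and subsampling when many arms are optimal [20].
- Fractional covers as bandit complexity measures appear in [23], [24].
- Orbit dimension governs Sobolev embeddings of invariant functions [15]. Chains of isotropy types produce logarithms in remainder estimates for equivariant Weyl laws [14].

### Outline

Section II fixes notation and Section III states the results. Sections IV and V develop the analytic estimates and two general regret bounds. Sections VI–VIII prove the theorems. Section IX discusses what remains open.

## II. Preliminaries

### A. Manifold and kernel

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. It plays the role of the cover in [1]. Put $s=\nu+d/2$. The intrinsic Matérn kernel $k_\nu$ [4] has RKHS norm
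$$\|f\|^2=\sigma_f^{-2}\sum_j(2\nu/\kappa^2+\lambda_j)^s\,\hat f_j^{\,2}.$$
Here $\lambda_j$ are the Laplace–Beltrami eigenvalues and $\hat f_j$ are the coefficients of $f$ in an orthonormal eigenbasis. This norm is equivalent to that of $H^s(\mathcal M)$. Since $s>d/2$, we have $\|f\|_\infty\le C_0\|f\|$.

### B. GP bandit problem

At round $t$, a possibly randomised algorithm selects $x_t\in\mathcal M$ and observes $f(x_t)+\xi_t$. With $f^*=\max f$, its regret is $R_T(f)=\sum_{t\le T}(f^*-f(x_t))$. For a class $\mathcal C$ of rewards, put
$$R_T(\pi,\mathcal C)=\sup_{f\in\mathcal C}\mathbb E^\pi R_T(f),\qquad R_T^*(\mathcal C)=\inf_\pi R_T(\pi,\mathcal C).$$

A *group* always means a closed subgroup of the isometry group of $\mathcal M$, and is therefore a compact Lie group. Let $\mathcal F=\{f:\|f\|\le B\}$, and let $\mathcal F_G$ consist of its $G$-invariant members. For a nonempty family $\mathcal G$ of groups, put $\mathcal F_{\mathcal G}=\bigcup_{G\in\mathcal G}\mathcal F_G$.

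The invariant functions have reproducing kernel $k_G(x,y)=\int_Gk_\nu(gx,y)\,dg$, where $dg$ is Haar probability measure. Its information gain is
$$\gamma_T(G)=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+[k_G(x_i,x_j)]_{i,j}\big).$$

### C. Orbits and strata

The stabiliser $G_x$ acts linearly on the normal space $V_x$ to the orbit $Gx$ at $x$. Define
$$q(x)=\dim Gx,\qquad m(x)=\dim\{z\in V_x: z\text{ is fixed by }G_x\}.$$
Thus $m(x)$ is the dimension of the orbit-type stratum of $\mathcal M/G$ through $Gx$. Let $q_{\min}$ and $q_{\max}$ be the extreme values of $q$. We use two classical results [25, Chs. IV and VI].

*Slice theorem.* For small $\delta$, the map $[g,z]\mapsto g\exp_xz$ is an equivariant diffeomorphism from $G\times_{G_x}\{z\in V_x:|z|<\delta\}$ onto a neighbourhood of $Gx$.

*Principal orbit theorem.* The points at which $G_x$ acts trivially on $V_x$ form a dense open set. They all satisfy $q(x)=q_{\max}$. The quotient has dimension $d-q_{\max}$, which is positive unless $G$ is transitive.

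### D. Notation conventions

We write $D(x,r)$ for a closed geodesic ball. For a nonempty compact set $O$, let $O^r=\{y:\operatorname{dist}(y,O)<r\}$ and define
$$v(O,r)=\operatorname{vol}(O^r),\qquad \Phi_O(r)=\frac{r^{2s}}{v(O,r)},$$
$$\rho(O,\eta)=\inf\{r>0:\Phi_O(r)\ge\eta^2\},\qquad U(O,\eta)=O^{\rho(O,\eta)}.$$
By Lemma 8 below, the tube $U(O,\eta)$ supports a bump of height $\eta$ and bounded norm.

The constants in $c$, $C$, $\lesssim$ and $\asymp$ depend only on $\mathcal M$ and the kernel, unless a subscript shows a further dependence. The threshold $T_0$ may also depend on $B/\sigma$, where $\sigma^2$ is the noise variance. The threshold $T_0(G)$ may depend on $G$ as well. Finally,
$$\Lambda=\frac{TB^2}{\sigma^2},\qquad R_T^0=TB\Lambda^{-\nu/(2s)}=B^{\frac d{2\nu+d}}\sigma^{\frac{2\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}.$$

## III. Main Results

**Standing assumption.** The manifold and kernel are as in Section II-A, with $\nu>0$. The $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Algorithms know $\mathcal M$, the kernel, $B$, $\sigma$ and $T$.

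### A. Known symmetry

Define
$$\alpha(x)=\frac{m(x)}{2\nu+q(x)+m(x)},\qquad \alpha=\max_x\alpha(x).$$
Let $Z_0=\{x:\alpha(x)=\alpha\}$, and let
$$Z_{j+1}=\{x\in Z_0: x\text{ is a limit of points }y\in Z_j\text{ with }m(y)>m(x)\}.\tag{1}$$
Put $\ell=\max\{j:Z_j\ne\emptyset\}$. It counts the steps in a longest chain of maximising strata, each lying in the closure of the next.

**Theorem 1 (Known group).** *Let $G$ be non-transitive. For $T\ge T_0(G)$,*
$$R_T^*(\mathcal F_G)\asymp_G B^\alpha\sigma^{1-\alpha}\,T^{(1+\alpha)/2}(\log T)^{\ell(1-\alpha)/2},$$
$$\gamma_T(G)\asymp_G T^\alpha(\log T)^{\ell(1-\alpha)}.$$
*For a given action, $\ell=0$ for all but finitely many $\nu$.*

At principal points, $\alpha(x)$ equals
$$\alpha_{\rm quo}=\frac{d-q_{\max}}{2\nu+d}.$$
This is the exponent obtained by inserting the invariant Weyl law [13] into the eigendecay bound of [5], which assumes uniformly bounded eigenfunctions. When $\alpha>\alpha_{\rm quo}$, that calculation underestimates $\gamma_T(G)$ by a power of $T$.

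### B. Hidden symmetry

Put $\varepsilon_T=\Lambda^{-1/(2s)}$ and $v_G=\inf_xv(Gx,\varepsilon_T)$. When a group $\Gamma$ acts transitively on $\mathcal M$, write $[G]=\{uGu^{-1}:u\in\Gamma\}$.

**Theorem 2 (Hidden group).** *Let $T\ge T_0$.*

*(a) For every $w>0$ there is an algorithm, using no group, such that*
$$\mathbb ER_T(f)\le C\sigma\sqrt{T/w}$$
*for every $f\in\mathcal F$ with $v(\arg\max f,\varepsilon_T)\ge w$. This includes every $f\in\mathcal F_G$ when $v_G\ge w$.*

*(b) Suppose that $\Gamma$ is transitive and $v_G\le\operatorname{vol}(\mathcal M)/16$. Then*
$$R_T^*(\mathcal F_{[G]})\asymp\sigma\sqrt{T/v_G}.$$

**Corollary 3 (Value of knowing the group).** *Let $\Gamma$ be transitive and $G$ non-transitive. For $T\ge T_0(G)$,*
$$R_T^*(\mathcal F_{[G]})\asymp_G B^{\alpha_{\rm hid}}\sigma^{1-\alpha_{\rm hid}}T^{(1+\alpha_{\rm hid})/2},\qquad \alpha_{\rm hid}=\frac{d-q_{\min}}{2\nu+d}.$$
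*If all orbits have the same dimension, then $R_T^*(\mathcal F_{[G]})\asymp_GR_T^*(\mathcal F_G)$. Otherwise $\alpha_{\rm hid}>\alpha$.*

In particular, a hidden group with a fixed point gives no improvement in order over $R_T^0$, however large the group is.

### C. Gauge-quotient separation

**Theorem 4 (Trade-off).** *Let $G$ be non-transitive and $\lambda\ge1$.*

*(a) There is $c_G>0$ such that, if $R_T(\pi,\mathcal F)\le\lambda R_T^0\le c_GBT$, then*
$$R_T(\pi,\mathcal F_G)\ge c\,\lambda^{-(\nu+d)/\nu}R_T^0.$$

*(b) For $T\ge T_0(G)$, some algorithm that knows $G$ satisfies both*
$$R_T(\pi,\mathcal F)\lesssim_G\lambda R_T^0,\qquad R_T(\pi,\mathcal F_G)\lesssim_G\lambda^{-(\nu+d)/\nu}R_T^0+R_T^*(\mathcal F_G).$$

**Corollary 5 (Finite groups).** *Let $G$ be finite, let $n_G=\min_x|Gx|$, and let $T\ge T_0(G)$. The following hold with constants independent of $G$.*

*(a) $R_T^*(\mathcal F_G)\asymp|G|^{-1/2}R_T^0$.*

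*(b) An algorithm told only the integer $n_G$ has regret at most $Cn_G^{-1/2}R_T^0$ on $\mathcal F_G$. If $\Gamma$ is transitive, this is the order of $R_T^*(\mathcal F_{[G]})$.*

*(c) Fix $\lambda\ge1$. For $T\ge T_0(G,\lambda)$, every algorithm with $R_T(\pi,\mathcal F)\le\lambda R_T^0$ satisfies*
$$R_T(\pi,\mathcal F_G)\asymp_\lambda|G|^{1/2}R_T^*(\mathcal F_G).$$

For the free actions of [1], $n_G=|G|$. An algorithm then need not know which points are equivalent in order to avoid the factor $|G|^{1/2}$. It must pay that factor if it is to remain rate-optimal when the symmetry fails.

### D. Arbitrary partial knowledge

For a family $\mathcal G$, define
$$\tau_{\mathcal G}(\eta)=\inf\{\mu(\mathcal M):\mu(U(Gx,\eta))\ge1\text{ for all }G\in\mathcal G,\ x\in\mathcal M\},$$
where $\mu$ ranges over nonnegative Borel measures. We call a measure satisfying these constraints *admissible*. Put $\eta_*=\inf\{\eta>0:\tau_{\mathcal G}(\eta)\le\Lambda\eta^2\}$.

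**Theorem 6 (Any family of groups).** *For every $\mathcal G$ and $T\ge T_0$,*
$$c\,(TB\eta_*-6\sigma\sqrt T)\le R_T^*(\mathcal F_{\mathcal G})\le C\,TB\eta_*\sqrt{\log T}.$$

### E. Numerical specialisations

In the beamforming example, $G=\mathrm U(1)\times\mathrm U(n-2)$ acts on the unit sphere of $\mathbb C^2\oplus\mathbb C^{n-2}$, with $n\ge3$, and $\Gamma=\mathrm U(n)$. There are three strata:

- generic points have $(q,m)=(2n-4,3)$;
- points in $\mathbb C^2$ have $(q,m)=(1,2)$;
- points in $\mathbb C^{n-2}$ have $(q,m)=(2n-5,0)$.

Hence
$$\alpha=\max\Big\{\frac3{2\nu+2n-1},\ \frac2{2\nu+3}\Big\},$$
and the singular stratum dominates when $\nu<2n-11/2$. For Matérn-$5/2$ the regret orders are as follows.

| Antennas $n$ | Prediction from $\dim(\mathcal M/G)$ | Minimax, $G$ known | Minimax, $G$ hidden |
|---|---|---|---|
| 3 | $T^{13/20}$ | $T^{13/20}$ | $T^{7/10}$ |
| 4 | $T^{5/8}$ | $T^{5/8}(\log T)^{3/8}$ | $T^{3/4}$ |
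| 64 | $T^{45/88}$ | $T^{5/8}$ | $T^{43/44}$ |

## IV. Tubes, Bumps and Local Approximation

### A. Growth of tubes

**Lemma 7.** *The following hold uniformly over nonempty compact sets $O$ and groups $G$.*

*(a) $v(O,\lambda r)\le C\lambda^dv(O,r)$ for $\lambda\ge1$.*

*(b) $\Phi_O(\rho(O,\eta))=\eta^2$. Moreover, $\Phi_O(r)\asymp\eta^2$ if and only if $r\asymp\rho(O,\eta)$.*

*(c) If $\eta\le1$, then $\eta^{1/\nu}\lesssim\rho(O,\eta)\lesssim\eta^{1/s}$ and $\operatorname{vol}U(O,\eta)\gtrsim\eta^{d/\nu}$.*

*(d) If $y\in U(Gx,\eta)$, then $\rho(Gy,\eta)\asymp\rho(Gx,\eta)$.*

*Proof.* Balls of radius $r$ have volume $\asymp\min(r,1)^d$. Take a maximal $2r$-separated subset of $O$. The open balls of radius $r$ about its points are disjoint and lie in $O^r$. The balls of radius $(\lambda+2)r$ cover $O^{\lambda r}$. This proves (a), and hence
$$c\lambda^{2\nu}\le\Phi_O(\lambda r)/\Phi_O(r)\le\lambda^{2s}\qquad(\lambda\ge1).\tag{2}$$

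By (2), $\rho=\rho(O,\eta)$ is positive and finite. For $r<\rho$ we have $r^{2s}<\eta^2v(O,r)\le\eta^2v(O,\rho)$. There are also $r\ge\rho$ arbitrarily close to $\rho$ with $r^{2s}\ge\eta^2v(O,r)\ge\eta^2v(O,\rho)$. Thus $\rho^{2s}=\eta^2v(O,\rho)$, and (2) gives the rest of (b).

Part (c) follows from this identity and $\min(\rho,1)^d\lesssim v(O,\rho)\le\operatorname{vol}(\mathcal M)$.

For (d), put $r=\rho(Gx,\eta)$. Each of the orbits $Gx$ and $Gy$ lies in the $r$-tube of the other. By (a), $v(Gy,r)\asymp v(Gx,r)$. Now apply (b). ∎

### B. Invariant bumps

**Lemma 8.** *For nonempty compact $O$ and $0<r\lesssim1$, there is a smooth $\psi_{O,r}:\mathcal M\to[0,1]$ that equals $1$ on $O$ and vanishes outside $O^r$. It is invariant under every isometry preserving $O$, and $\|\psi_{O,r}\|^2\le C/\Phi_O(r)$.*

*Proof.* Let $\delta=\min(r,r_{\rm inj})/4\asymp r$, where $r_{\rm inj}$ is the injectivity radius. Fix a smooth $\chi\ge0$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Set
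$$\psi(x)=\frac{\int_{O^{r/2}}\chi(\operatorname{dist}(x,y)^2/\delta^2)\,dy}{\int_{\mathcal M}\chi(\operatorname{dist}(x,y)^2/\delta^2)\,dy}.$$
The stated values and invariance are immediate.

The squared distance is smooth on the support of the integrand, and its gradient there is $O(\delta)$. So the $j$th derivatives of the integrand are $O(\delta^{-j})$. The denominator is $\asymp\delta^d$, and therefore $|\nabla^j\psi|\le C_jr^{-j}$. For an integer $j\ge s/2$, it follows that
$$\|\psi\|_{L^2}^2\le v(O,r),\qquad\|(2\nu/\kappa^2-\Delta_{\mathcal M})^j\psi\|_{L^2}^2\le Cr^{-4j}v(O,r).$$
Hölder's inequality in the spectral sum gives $\|\psi\|^2\le Cr^{-2s}v(O,r)$. ∎

### C. Local approximation

Finite sums of Laplace eigenfunctions are dense in $C^\infty(\mathcal M)$. By compactness, there is a finite sum $\mathcal E$ of eigenspaces whose differentials span every cotangent space.

Let $\mathcal P$ be the space of polynomials of degree less than $s$ in elements of $\mathcal E$, including constants. It has finite dimension $p$ and is preserved by every isometry. For a closed ball $A$, put
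$$e(f;A)=\inf_{P\in\mathcal P}\max_A|f-P|.$$

**Lemma 9.** *For all $r>0$,*
$$\int_{\mathcal M}e(f;D(x,r))^2\,dx\le Cr^{2s}\|f\|^2.\tag{3}$$
*If $f$ is $G$-invariant, then for every $x$,*
$$e(f;D(x,r))^2\le C\,\Phi_{Gx}(r)\|f\|^2.\tag{4}$$

*Proof.* For $r$ bounded below, (3) follows from $\|f\|_\infty\le C_0\|f\|$. Assume therefore that $r$ is small.

Cover $\mathcal M$ by finitely many charts whose coordinates belong to $\mathcal E$, each relatively compact in a larger such chart. Let $\{z_i\}$ be a maximal $r$-separated set. One of the charts maps $D(z_i,2r)$ into a Euclidean ball $D_i$ of radius $Cr$ inside the chart image. The balls assigned to any one chart have bounded overlap.

The Bramble–Hilbert lemma holds for integer and fractional $s$ [26]. It bounds the $H^s$ distance from the polynomials of degree less than $s$, on the unit ball, by the top-order Sobolev–Slobodeckij seminorm. Sobolev embedding and scaling then give, in the chart,
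$$e(f;D(z_i,2r))\le Cr^\nu|f|_{H^s(D_i)}.$$
By bounded overlap, the squared seminorms sum to at most $C\|f\|^2$. The balls $D(z_i,r)$ cover $\mathcal M$ and have volume $O(r^d)$. For $x\in D(z_i,r)$ we have $D(x,r)\subset D(z_i,2r)$. This proves (3).

If $y\in(Gx)^r$, then $D(y,2r)$ contains $D(gx,r)$ for some $g\in G$. Since $f$ and $\mathcal P$ are invariant, $e(f;D(y,2r))\ge e(f;D(x,r))$. Square, integrate over $y\in(Gx)^r$, and apply (3) to obtain (4). ∎

## V. Two General Regret Bounds

### A. Lower bound

**Proposition 10.** *If $0<\eta\le1$ and $\tau=\tau_{\mathcal G}(\eta)\ge8$, then*
$$R_T^*(\mathcal F_{\mathcal G})\ge c\min\{TB\eta,\ \sigma\sqrt{T\tau}\}.$$

*Proof.* Lemma 7(c) shows that $\tau$ is finite. Fix an algorithm, and let $\mu(A)$ be its expected number of pulls in $A$ under the zero reward. Some tube $U=U(Gx,\eta)$ with $G\in\mathcal G$ has $\mu(U)\le2T/\tau$. Otherwise $\tau\mu/(2T)$ would be admissible with mass $\tau/2$.

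Let $\psi$ be the bump of Lemma 8 for this tube. Put $f=h\psi$, where
$$h=\min\{c_1B\eta,\ \tfrac14\sigma\sqrt{\tau/T}\}$$
and $c_1$ is small enough that $f\in\mathcal F_G$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_f)\le h^2\mu(U)/(2\sigma^2)\le1/16.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. The expected number of pulls in $U$ under $f$ is therefore at most $2T/\tau+T/4\le T/2$. Every other pull costs $h$. ∎

### B. Upper bound

A closed ball $A$ is *$h$-good* for $f$ if it contains a maximiser of $f$ and $e(f;A)\le h$.

A *plan* is a triple $(Q,K,h)$, where $Q$ is a probability distribution on closed balls, $K\ge1$, and
$$0<h\le B,\qquad Bh\log(2B/h)\le\sigma^2.\tag{5}$$
Its *accuracy* is $h$ and its *cost* is $K\sigma^2/h$. It *covers* $f$ if a ball drawn from $Q$ is $h$-good with probability at least $1/K$. Condition (5) holds whenever $h/B$ is below a threshold depending only on $B/\sigma$.

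**Proposition 11.** *For any finite list of plans, there is an algorithm with the following guarantee. If $f\in\mathcal F$ is covered by a listed plan of accuracy $h$, then*
$$\mathbb ER_T(f)\le C\,(Th+\text{sum of the costs of the listed plans}).$$

*Proof.* **Step 1: A learner on one ball.** A *probe* is specified by a ball $A$ and a number $0<\Delta\le2B$. Let $J\ge0$ be least with $2^J\Delta\ge B$. Put $\epsilon_j=2^j\Delta$ and $S_J=A$. The probe runs phases $j=J,J-1,\dots,0$.

In phase $j$, take a basis of $\mathcal P|_{S_j}$, of size $p'\le p$. Choose $z_1,\dots,z_{p'}\in S_j$ maximising the absolute determinant of its evaluation matrix. Cramer's rule gives continuous functions $L_i$ with
$$|L_i|\le1,\qquad P=\sum_iP(z_i)L_i\quad\text{on }S_j,\ \text{for all }P\in\mathcal P.\tag{6}$$
Pull each $z_i$ exactly $\lceil2\sigma^2\epsilon_j^{-2}\log(2^{j+4}p)\rceil$ times, and let $\bar y_i$ be the average reward. Set
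$$\hat f=\sum_i\bar y_iL_i,\qquad S_{j-1}=\{x\in S_j:\hat f(x)\ge\max_{S_j}\hat f-6p\epsilon_j\}.$$
After phase $0$, pull one point of $S_{-1}$ forever.

**Step 2: A probe on a good ball succeeds with probability at least $1/2$.** Suppose $A$ is $\Delta$-good. Gaussian tail bounds show that $|\bar y_i-f(z_i)|\le\epsilon_j$ for all points and phases, except with probability at most $\sum_{j\ge0}2^{-j-3}=1/4$. On this event, (6) gives
$$|\hat f-f|\le p\epsilon_j+(p+1)\Delta\le3p\epsilon_j\quad\text{on }S_j.$$
A maximiser therefore survives every phase, and all points of $S_{j-1}$ have gap at most $12p\epsilon_j$. Gaps in the first phase are at most $2C_0B\le2C_0\epsilon_J$. The total regret of the phases is at most
$$C\sum_{j=0}^J\Big(\frac{\sigma^2(j+1)}{\epsilon_j}+\epsilon_j\Big)\le C\Big(\frac{\sigma^2}\Delta+B\Big),$$
and each later pull costs at most $12p\Delta$.

For the probe's own noise sequence, define
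$$W^\pm=\sup_{n\ge0}\Big(\pm\sum_{t\le n}\xi_t-n\Delta\Big).$$
The maximal inequality for exponential martingales gives
$$\mathbb P(W^\pm\ge u)\le\exp(-2u\Delta/\sigma^2).\tag{7}$$
In particular, $W^-\le\sigma^2/\Delta$ with probability at least $3/4$.

Let $Y(n)$ be the sum of the probe's first $n$ rewards. For a suitable constant $C_1\ge2C_0$, we conclude that, with probability at least $1/2$,
$$Y(n)\ge n(f^*-C_1\Delta)-\beta(\Delta)\quad\text{for all }n,\qquad\text{where }\beta(\Delta)=C_1(\sigma^2/\Delta+B).\tag{8}$$
Call a probe *successful* if (8) holds.

**Step 3: Combining the probes.** Consider a plan $(Q,K,h)$, and let $J'\ge0$ be least with $2^{J'}h\ge B$. For each level $j=0,\dots,J'$, create $\lceil4K\rceil$ probes with $\Delta=2^jh$ and independent balls drawn from $Q$. Do this for every plan.

In each round, advance by one pull the probe $i$ with the largest index
$$\frac{Y_i(n_i)+\beta(\Delta_i)}{n_i}-\Delta_i.$$
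Here $n_i$ is its number of pulls so far, and the index is $+\infty$ if $n_i=0$. We may realise the noise by giving each probe an independent infinite sequence. The success events are then independent.

In a plan that covers $f$, each level contains no successful probe with probability at most $(1-1/(2K))^{4K}\le\exp(-2)$. Let $j^*$ be the first level of that plan with a successful probe, or $J'+1$ if there is none. Put $\zeta=(C_1+1)2^{j^*}h$. Since $\mathbb P(j^*\ge j)\le\exp(-2j)$, we have $\mathbb E\zeta\le Ch$.

**Step 4: Summing the regret.** If $j^*\le J'$, then by (8) some index is at least $f^*-\zeta$ at all times. Suppose probe $i$ is used $n+1\ge2$ times in total. At its last selection,
$$Y_i(n)\ge n(f^*-\zeta)+n\Delta_i-\beta(\Delta_i).$$
Its first $n$ pulls therefore have regret at most $n\zeta+\beta(\Delta_i)+W_i^+$. This holds whether or not its ball is good. Adding the last pull of each probe gives
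$$R_T(f)\le T\zeta+\sum_i\big(\beta(\Delta_i)+W_i^++2C_0B\big).$$
If $j^*=J'+1$, the same bound holds because $\zeta\ge2C_0B$.

By (7), $\mathbb EW_i^+\le\sigma^2/(2\Delta_i)$. The probes of a plan $(Q,K,h)$ thus contribute at most
$$CK\big(\sigma^2/h+B\log(2B/h)\big)$$
to the expected sum. By (5), this is at most a constant times the plan's cost. ∎

## VI. Proof of Theorem 1

### A. Step 1: Reduction to an integral

For $0<\eta\le1$, write $\rho(x)=\rho(Gx,\eta)$ and $U(x)=U(Gx,\eta)$. By Lemma 7(b), $\operatorname{vol}U(x)=\rho(x)^{2s}/\eta^2$. Fatou's lemma shows that $\rho$ is lower semicontinuous, so we may define
$$N_G(\eta)=\int_{\mathcal M}\frac{dx}{\operatorname{vol}U(x)}.$$

**Lemma 12.** *There are $n\asymp N_G(\eta)$ points $z_i$ whose tubes $U(z_i)$ are disjoint, such that every orbit meets one of the balls $A_i=D(z_i,C\rho(z_i))$. Every invariant $f$ satisfies $e(f;A_i)\le C\eta\|f\|$.*

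*Proof.* Take a maximal family of disjoint tubes. It is finite by Lemma 7(c). By Lemma 7(d), each tube contributes at least $c$ to $N_G(\eta)$. Hence $n\lesssim N_G(\eta)$.

For any $x$, the tube $U(x)$ meets some $U(z_i)$. Applying Lemma 7(d) at a common point gives $\rho(x)\asymp\rho(z_i)$. Thus $x\in(Gz_i)^{C\rho(z_i)}$, which proves the covering claim.

Assign each $x$ to one such $z_i$. Then $\operatorname{vol}U(x)\asymp\operatorname{vol}U(z_i)$, and by Lemma 7(a) the points assigned to $z_i$ contribute at most $C$ to $N_G(\eta)$. So $N_G(\eta)\lesssim n$. The last claim follows from (2) and (4). ∎

Disjointness gives $\tau_{\{G\}}(\eta)\ge n$. For small $\eta$, the uniform distribution on the $A_i$, with $K=n$ and $h=CB\eta$, is a plan covering every $f\in\mathcal F_G$. We call it the *$(G,\eta)$-plan*.

Suppose $\eta$ is below a threshold depending on $B/\sigma$, and $N_G(\eta)$ exceeds a sufficiently large constant. Propositions 10 and 11 give
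$$\min\{TB\eta,\ \sigma\sqrt{TN_G(\eta)}\}\lesssim R_T^*(\mathcal F_G)\lesssim TB\eta+\frac{\sigma^2N_G(\eta)}{B\eta}.\tag{9}$$
The constants do not depend on $G$. Both sides have order $TB\eta$ when $N_G(\eta)\asymp\Lambda\eta^2$.

### B. Step 2: Passing to a slice

In Steps 2 and 3, constants may depend on the action and on the exponents.

Fix $x_0$, and put $H=G_{x_0}$ and $V=V_{x_0}$. By the slice theorem, a neighbourhood of $Gx_0$ is a bundle over the compact space $G/H$, with fibre a ball in $V$ and transition maps in $H$. Using finitely many trivialisations, we obtain three facts near $0\in V$.

1. An $H$-invariant Borel set $A$ satisfies $\operatorname{vol}(G\exp A)\asymp\operatorname{Leb}(A)$. Indeed, $G\exp A$ is a product with $A$ in every trivialisation.
2. We have $\operatorname{dist}(G\exp z,G\exp z')\asymp\operatorname{dist}(Hz,Hz')$. The upper bound holds because $\exp$ is Lipschitz. The lower bound holds because the invariant function $[g,z']\mapsto\operatorname{dist}(z',Hz)$ is Lipschitz, uniformly in $z$.
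3. The stabiliser of $\exp z$ is $H_z$, and its normal representation is isomorphic to $V/T_z(Hz)$.

Let $v_V(z,r)$ be the Lebesgue measure of the $r$-tube around $Hz$ in $V$. The proof of Lemma 7(a) applies in $V$ too. Facts 1 and 2 therefore give, for small $z$ and $r$,
$$v(G\exp z,r)\asymp v_V(z,r).\tag{10}$$

### C. Step 3: Induction over the strata

To evaluate $N_G$ by induction, we need a weighted version of it.

Let a compact Lie group $G$ act smoothly and isometrically on $X$, which is either a closed connected manifold or the two-point sphere with counting measure. Fix any $s>\dim X/2$ and $\theta\ge0$. Define $v$, $\Phi$ and $\rho$ on $X$ using this $s$. Lemma 7 holds with $d$ replaced by $\dim X$ and $\nu$ by $s-\dim X/2$.

Put $b(x)=\dim V_x$ and
$$a(x)=\frac{m(x)+\theta}{s-b(x)/2},\qquad I_X(\eta)=\int_X\frac{\rho(x)^{-\theta}}{v(Gx,\rho(x))}\,dx.$$
Let $a=\max_xa(x)$. Define $\ell$ by (1), starting from $Z_0=\{x:a(x)=a\}$.

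**Proposition 13.** *For $0<\eta\le1$, we have $I_X(\eta)\asymp\eta^{-a}\log^\ell(2/\eta)$.*

*Proof.* Both sides are $\asymp1$ when $\eta$ is bounded away from zero, so assume that $\eta$ is small. Then $\rho$ is uniformly small.

The pair $(a,\ell)$ can be defined on any invariant open set. The definition is local, so the pair for $X$ is the lexicographic maximum of the pairs over any finite invariant open cover. It suffices to prove the estimate on a neighbourhood of each orbit, using that neighbourhood's own pair. We induct on $\dim X$.

Fix $x_0$ and split $V=V^H\oplus W$ orthogonally, where $V^H$ is the fixed subspace. Write
$$m=\dim V^H,\qquad k=\dim W,\qquad b=m+k,$$
$$\nu_0=s-b/2,\qquad a_0=(m+\theta)/\nu_0,\qquad t_0=\eta^{1/\nu_0}.$$
For a small fixed $\delta$, let
$$\Omega=G\exp\{(u,w)\in V^H\oplus W:|u|<\delta,\ |w|<\delta\}.$$
By Step 2, we may compute $I_\Omega$ in $V$, up to constants.

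*The case $k=0$.* Here $v_V(z,r)\asymp r^b$, so $\rho\asymp t_0$ and $I_\Omega\asymp\eta^{-a_0}$. The functions $m(\cdot)$ and $b(\cdot)$ are constant on $\Omega$, so its pair is $(a_0,0)$. This includes the base case $\dim X=0$.

Now let $k\ge1$. Let $S$ be the unit sphere of $W$, and write $z=(u,t\omega)$ with $t\ge0$ and $\omega\in S$.

*The region $t\le t_0$.* The orbit $Hz$ has diameter at most $2t_0$, so $v_V(z,t_0)\asymp t_0^b$. Hence $\Phi(t_0)\asymp t_0^{2\nu_0}=\eta^2$, and $\rho\asymp t_0$. The region has measure $\asymp t_0^k$. Its contribution is therefore
$$\asymp t_0^{k-\theta-b}=\eta^{-a_0}.$$

*The region $t_0<t<\delta$.* For $0<r\lesssim1$,
$$v_V(z,tr)\asymp t^b\,r^{m+1}\,v_S(H\omega,r).\tag{11}$$
To see this, scale to $t=1$. For $r\le1/2$, polar coordinates are bi-Lipschitz on the tube. The tube then lies between two products of an $(m+1)$-dimensional ball and a tube in $S$, all with radii comparable to $r$. Lemma 7(a) gives (11). For $1/2\le r\lesssim1$, both sides are $\asymp1$.

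Consider the action of $H$ on $S$ with parameters
$$s'=s-\frac{m+1}2>\frac{k-1}2,\qquad\theta'=\theta+m+1.$$
Put $\eta'=\eta t^{-\nu_0}<1$. Let $\rho'\lesssim1$ be the radius for $H\omega$ at height $\eta'$ on $S$. By (11),
$$\frac{(t\rho')^{2s}}{v_V(z,t\rho')}\asymp t^{2\nu_0}\frac{(\rho')^{2s'}}{v_S(H\omega,\rho')}=\eta^2.$$
In particular $t\rho'$ is small, so (10) and Lemma 7(b) give $\rho\asymp t\rho'$. The integrand is therefore comparable to
$$t^{-\theta-b}\,\frac{(\rho')^{-\theta'}}{v_S(H\omega,\rho')}.$$

Integrate against $du\,t^{k-1}dt\,d\omega$, add the first region, and substitute $y=\eta t^{-\nu_0}$. This yields
$$\begin{aligned}I_\Omega(\eta)&\asymp\eta^{-a_0}+\int_{t_0}^\delta t^{-\theta-m}I_S(\eta t^{-\nu_0})\,\frac{dt}t\\&\asymp\eta^{-a_0}\Big(1+\int_{\eta\delta^{-\nu_0}}^1y^{a_0}I_S(y)\,\frac{dy}y\Big).\end{aligned}$$
Since $\dim S<\dim X$, induction gives $I_S(y)\asymp y^{-a'}\log^{\ell'}(2/y)$, where $(a',\ell')$ is the pair of $S$. Consequently,
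$$I_\Omega(\eta)\asymp\begin{cases}\eta^{-a_0},&a_0>a',\\ \eta^{-a'}\log^{\ell'}(2/\eta),&a_0<a',\\ \eta^{-a'}\log^{\ell'+1}(2/\eta),&a_0=a'.\end{cases}\tag{12}$$

*Identifying the pair of $\Omega$.* At a point $x$ with $t>0$, the normal space is the sum of $V^H$, the radial line, and the normal space to $H\omega$ in $S$. The stabiliser $H_\omega$ fixes the first two summands. By fact 3,
$$m(x)=m_S(\omega)+m+1,\qquad b(x)=b_S(\omega)+m+1,$$
and so $a(x)=a_S(\omega)$. These quantities depend only on $\omega$. When $a'\ge a_0$, induction on $j$ in (1) shows that $x\in Z_j$ exactly when $\omega\in Z_j(S)$.

A point with $t=0$ has $a(x)=a_0$ and $m(x)=m$. It is a limit of points with $t>0$ in every direction $\omega$, and all of those points have larger $m(\cdot)$. The pair of $\Omega$ is therefore $(a_0,0)$, $(a',\ell')$ or $(a',\ell'+1)$ in the three cases of (12), as required. ∎

### D. Step 4: The regret

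Take $X=\mathcal M$ and $\theta=0$. Then
$$a(x)=\frac{m(x)}{\nu+q(x)/2},\qquad\alpha(x)=\frac{a(x)}{2+a(x)}.$$
The two functions have the same maximisers and define the same $\ell$. Since $G$ is non-transitive, $a>0$. Proposition 13 gives
$$N_G(\eta)\asymp_G\eta^{-a}\log^\ell(2/\eta).$$

For $t\ge1$, put $\eta_t=\min\{1,(t^{-1}\log^\ell(2t))^{1/(2+a)}\}$. Then
$$N_G(\eta_t)\asymp_Gt\eta_t^2\asymp_GF(t),\qquad\text{where }F(t)=t^\alpha\log^{\ell(1-\alpha)}(2t).\tag{13}$$
Apply (9) with $\eta=\eta_\Lambda$. For large $T$ it gives $R_T^*(\mathcal F_G)\asymp_G\sigma\sqrt{TF(\Lambda)}$, which is the stated rate.

If $\ell\ge1$, then $m/(2\nu+q)=m'/(2\nu+q')$ for two pairs $(q,m)$ and $(q',m')$ with $m\ne m'$. Each such equation has at most one solution $\nu$, and there are finitely many pairs.

### E. Step 5: The information gain

For the lower bound, apply Lemma 12 with $\eta=\eta_T$. The bump on $U(z_i)$ has norm at most $C/\eta$, equals $1$ at $z_i$, and vanishes at every other $z_j$. For a GP with kernel $k_G$, the variance at $z_i$ given the exact values at the other points is thus at least $c\eta^2$.

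Observe each point $\lfloor T/n\rfloor$ times. The chain rule for mutual information and (13) give
$$\gamma_T(G)\ge\frac n2\log\big(1+c\eta^2\lfloor T/n\rfloor\big)\gtrsim_GF(T).$$

For the upper bound, we use the low-rank argument of [7]. For any $\eta\le1$, choose at most $p$ points in each $A_i$ as in (6). An invariant $f$ vanishing at all these points satisfies
$$|f|\le(p+1)\,e(f;A_i)\le C\eta\|f\|$$
on each $A_i$. Since every orbit meets some $A_i$, the bound $|f|\le C\eta\|f\|$ holds on $\mathcal M$. Projecting onto this subspace and its orthogonal complement splits $k_G$ into two positive semidefinite kernels. One has rank at most $pn$, and the other has diagonal at most $C\eta^2$.

The decreasingly ordered eigenvalues $\mu_j$ of any $T$-point Gram matrix therefore satisfy $\sum_{j>pn}\mu_j\le CT\eta^2$. For $1\le u\le T$, take $\eta=\eta_{T/u}$ to get
$$\sum_j\frac{\mu_j}{\mu_j+u}\le pn+\frac{CT\eta^2}u\lesssim_GF(T/u)\le u^{-\alpha}F(T).$$
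For $u>T$, the sum is at most $CT/u$. The identity
$$\log(1+\mu)=\int_1^\infty\frac\mu{\mu+u}\,\frac{du}u$$
now gives $\gamma_T(G)\lesssim_GF(T)$. This proves Theorem 1. ∎

## VII. Hidden and Partially Known Groups

### A. Proof of Theorem 2

(a) The claim is vacuous if $w>\operatorname{vol}(\mathcal M)$. Every nonempty set has an $\varepsilon_T$-tube of volume at least $c\varepsilon_T^d$, so we may also assume $w\ge c\varepsilon_T^d$.

Let $Q$ be the law of $D(x,\varepsilon_T)$ for uniform $x$, and put $h=C_2\sigma/\sqrt{Tw}$. Since $B^2\varepsilon_T^{2s}=\sigma^2/T$, Markov's inequality and (3) give
$$\operatorname{vol}\{x:e(f;D(x,\varepsilon_T))>h\}\le\frac{C\sigma^2}{Th^2}\le\frac w2$$
for a large enough $C_2$. The centres whose balls contain a maximiser have volume at least $w$. Hence the ball is $h$-good with probability at least $1/K$, where $K=2\operatorname{vol}(\mathcal M)/w$.

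Condition (5) holds for $T\ge T_0$, because $h/B\lesssim\varepsilon_T^\nu$. Both $Th$ and $K\sigma^2/h$ have order $\sigma\sqrt{T/w}$, and Proposition 11 applies.

(b) Conjugate groups have the same $v_G$, so (a) gives the upper bound.

For the lower bound, choose an orbit $O$ with $v(O,\varepsilon_T)\le2v_G$, and set $\eta^2=\Phi_O(\varepsilon_T)$. Then $\eta\le1$ for $T\ge T_0$. Also $\rho(O,\eta)\le\varepsilon_T$, so $U=U(O,\eta)$ has volume at most $2v_G$.

For $u\in\Gamma$, the set $uU$ is the tube of an orbit of $uGu^{-1}$. By transitivity, every admissible measure satisfies
$$1\le\int_\Gamma\mu(uU)\,du=\mu(\mathcal M)\frac{\operatorname{vol}(U)}{\operatorname{vol}(\mathcal M)}.$$
Thus $\tau_{[G]}(\eta)\ge\operatorname{vol}(\mathcal M)/(2v_G)\ge8$. Since $TB\eta=\sigma\sqrt{T/v(O,\varepsilon_T)}$, Proposition 10 completes the proof. ∎

### B. Proof of Corollary 3

In the slice at $x_0$, we have $v_V(z,r)\gtrsim r^{d-q(x_0)}$, with equality of orders at $z=0$. By (10) and compactness,
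$$v_G\asymp_G\varepsilon_T^{d-q_{\min}}.$$
This tends to zero, and Theorem 2(b) gives the rate.

Since $m(x)\le d-q(x)$,
$$\alpha(x)\le\frac{d-q(x)}{2\nu+d}\le\alpha_{\rm hid}.$$
The first inequality is an equality exactly at principal points, where $q(x)=q_{\max}$. So $\alpha=\alpha_{\rm hid}$ if and only if $q_{\min}=q_{\max}$. In that case all maximisers have the same $m$, and $\ell=0$. ∎

### C. Proof of Theorem 6

The function $\tau_{\mathcal G}$ is nonincreasing. By Lemma 7(c), $1\le\tau_{\mathcal G}(\eta)\le C\eta^{-d/\nu}$ for $\eta\le1$. Hence
$$\Lambda^{-1/2}\le\eta_*\le C\Lambda^{-\nu/(2s)}.$$

For the lower bound, we may assume $TB\eta_*>6\sigma\sqrt T$. With $\eta=\eta_*/2$, we then have $\tau_{\mathcal G}(\eta)>\Lambda\eta^2>8$. Proposition 10 gives regret at least $cTB\eta$.

For the upper bound, put $\eta=2\eta_*$ and choose an admissible $\mu$ of mass at most $2\Lambda\eta^2$. Draw a centre $x$ from the normalised measure. By Lemma 7(c), there is a set of $O(\log T)$ powers of two meeting $[\rho(O,\eta),2\rho(O,\eta))$ for every $O$. Draw a radius $r$ uniformly from this set, independently of $x$.

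Let $f\in\mathcal F_G$ with $G\in\mathcal G$, and let $O$ be a maximising orbit. Put $K=C\Lambda\eta^2\log T$. With probability at least $1/K$,
$$x\in U(O,\eta)\qquad\text{and}\qquad\rho(O,\eta)\le r<2\rho(O,\eta).$$
The ball $D(x,r)$ then contains a maximiser. By Lemma 7(d), (2) and (4), it also satisfies $e(f;D(x,r))\le CB\eta$.

Apply Proposition 11 with $h=CB\eta\sqrt{\log T}$, which satisfies (5) for $T\ge T_0$. Both $Th$ and the cost have order $TB\eta\sqrt{\log T}$. ∎

## VIII. Gauge-Quotient Separation

### A. Proof of Theorem 4

(a) Fix an orbit $O$. It is a closed null set, so there is $\delta\in(0,1]$, depending on $G$, with $v(O,2\delta)\le\operatorname{vol}(\mathcal M)/2$. Put
$$h=8\lambda R_T^0/T,\qquad f_0=h\psi_{O,\delta},\qquad r=C_3(h/B)^{1/\nu}.$$
Choose $C_3$ large, independently of $G$, and then $c_G$ small. By Lemma 8, we obtain $r\le\delta$, $\|f_0\|\le B/2$, and $\|2h\psi_{\{z\},r}\|\le B/2$ for every $z$.

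A maximal $2r$-separated subset of $\mathcal M\setminus O^{2\delta}$ has $n\ge cr^{-d}$ points. The open $r$-balls around them are disjoint and miss $O^\delta$. Under $f_0$, each pull in one of these balls costs $h$. Write $R=R_T(\pi,\mathcal F_G)\le hT/8$. Some ball, centred at $z$, therefore has a pull count $N$ with
$$\mathbb E_{f_0}N\le R/(hn)\le T/8.$$

The function $f_1=f_0+2h\psi_{\{z\},r}$ belongs to $\mathcal F$. Under $f_1$, each pull outside that ball costs at least $h$. Hence $\mathbb E_{f_1}N\ge7T/8$.

The laws under $f_0$ and $f_1$ thus have total variation distance at least $3/4$. Pinsker's inequality gives
$$1\le\mathrm{KL}(\mathbb P_{f_0}\|\mathbb P_{f_1})\le\frac{2h^2}{\sigma^2}\cdot\frac R{hn}.$$
Consequently,
$$R\gtrsim\sigma^2B^{d/\nu}h^{-1-d/\nu}\asymp\lambda^{-(\nu+d)/\nu}R_T^0.$$

(b) For large $T$, Theorem 1 gives $\sigma\sqrt T\le R_T^*(\mathcal F_G)\le R_T^*(\mathcal F)\lesssim R_T^0$. By decreasing $\lambda$ if necessary, we may therefore assume $\lambda^{-(\nu+d)/\nu}R_T^0\ge\sigma\sqrt T$.

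Put $\eta=\lambda\Lambda^{-\nu/(2s)}$. Then $\eta^{(\nu+d)/\nu}\le\Lambda^{-1/2}$, so $\eta$ is small. Apply Proposition 11 to two plans.

- The $(G,\eta_\Lambda)$-plan covers $\mathcal F_G$. Its cost and its value of $Th$ are both $\lesssim_GR_T^*(\mathcal F_G)$.
- The plan for the trivial group at height $\eta$ covers $\mathcal F$ and has $K\asymp\eta^{-d/\nu}$. Its cost is $\asymp\lambda^{-(\nu+d)/\nu}R_T^0$, and its value of $Th$ is $\asymp\lambda R_T^0$.

Both stated bounds follow. ∎

### B. Proof of Corollary 5

The fixed set of a non-identity isometry of $\mathcal M$ is a finite union of proper submanifolds. Almost every orbit therefore has $|G|$ points. For such an orbit, $v(Gx,r)\sim|G|\omega_dr^d$ as $r\to0$, where $\omega_d$ is the volume of the Euclidean unit ball. Lemma 7(b) gives
$$\operatorname{vol}U(x)\sim(|G|\omega_d)^{s/\nu}\eta^{d/\nu}.$$
By Lemma 7(c) and dominated convergence,
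$$\eta^{d/\nu}N_G(\eta)\to\operatorname{vol}(\mathcal M)(|G|\omega_d)^{-s/\nu}\qquad(\eta\to0).$$
The choice $\eta=|G|^{-1/2}\Lambda^{-\nu/(2s)}$ makes $N_G(\eta)\asymp\Lambda\eta^2$ for $T\ge T_0(G)$. Then (9) proves (a).

Every point has a neighbourhood on which $n_G$ suitably chosen elements of $G$ produce images separated by a fixed positive distance. By compactness, $v_G\asymp n_G\varepsilon_T^d$ for $T\ge T_0(G)$. Theorem 2, with $w=cn_G\varepsilon_T^d$, proves (b).

Part (c) follows from (a), Theorem 4(a), and $R_T(\pi,\mathcal F_G)\le\lambda R_T^0$. ∎

## IX. Discussion and Open Problems

### A. Summary

For a non-transitive group on a homogeneous manifold, three exponents arise:
$$\frac{d-q_{\max}}{2\nu+d}\ \le\ \max_x\frac{m(x)}{2\nu+q(x)+m(x)}\ \le\ \frac{d-q_{\min}}{2\nu+d}.$$
The first describes the eigenvalue decay of the invariant kernel. The second governs regret when the group is known, and the third governs regret when it is hidden. They coincide when all orbits have the same dimension. The beamforming example shows that both inequalities can be strict.

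For the trivial group, Theorem 1 gives $R_T^*(\mathcal F)\asymp R_T^0$. The main lower bound of [1] is stated with an additional factor $(\log T)^{\nu/(2\nu+d)}$, which therefore cannot hold. The mutual-information estimate in Step 5 of that proof fails for adaptive algorithms, which can concentrate their pulls on a bump once they have found it. No result of [1] is used here.

### B. Open problems

**(O1) GP-UCB and limiting constants.** Our results concern orders of minimax regret. They do not determine the limiting regret ratio of extrinsic and intrinsic GP-UCB, or its dependence on the length scale, which [1] also asks about.

**(O2) General families.** Theorem 6 leaves a factor $\sqrt{\log T}$, which comes from guessing the radius of the optimal tube. Theorems 1 and 2 avoid this loss in their settings. A characterisation up to constants for every family remains open.

**(O3) Analytic kernels.** The proofs use compactly supported bumps and local approximation by a space of fixed dimension. The effect of singular orbits for the heat and squared-exponential kernels requires other methods.
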